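# Learning Principal Components from Examples Without Saddle Points: How Many Weights Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The quadratic error of a linear network with n inputs, n outputs and p hidden units has no spurious local minima, but it has many saddle points. We ask whether another architecture, error function or learning rule, possibly nonlinear, could solve the same problem without them. For every p < n, this takes exactly n² + n(n+1)/2 − 1 weights, and n(n+1)/2 − 1 in the auto-associative case. In the latter case we also find the exact cost of removing the saddles whose a-th component lies beyond a given place in the spectrum. Our main estimate shows that the remaining saddles can be very poor. Every rule with N weights comes to rest, on some training set, at a map that explains less than a fraction e(2N + np + 2)/n² of the optimal variance. Up to lower order terms, this is sharp within the factor e = 2.718….*

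**Keywords**—Neural networks, Principal component analysis, Saddle points, Learning rules, Lower bounds.

## 1. INTRODUCTION

A network that learns from examples adds up the corrections proposed by its training patterns, and it stops changing when they cancel. Ideally they would cancel only when the task has been solved. Baldi and Hornik (1989) showed how close a linear network with one narrow hidden layer comes to this ideal. All its local minima are global, and they are given by the first $p$ principal vectors of a covariance matrix. However, every other choice of $p$ principal vectors gives a saddle point.

Similar unwanted equilibria appear in the Hebbian rule of Oja (1982), in deep linear networks (Kawaguchi, 2016), in regularized auto-encoders (Kunin, Bloom, Goeva, & Seed, 2019), and in the alternative objectives of Hauser and Eftekhari (2018). Such results concern one model at a time. We ask whether the saddles belong to the task itself. If we may choose any units, any wiring and any error function, how many weights do we need to get rid of them? And if we have fewer, how bad must the worst one be?

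The closest earlier work concerns the dimension of convex surrogate losses. Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo, and Waggoner (2021) bound this dimension by observing that one parameter value stays optimal on a large flat set of distributions. We start from the same observation. Frongillo (2022) shows that eigenvectors, unlike eigenvalues, can be obtained directly as global optimizers of an expected loss. The cost that we find comes entirely from excluding the other critical points. Simchowitz, El Alaoui, and Recht (2017) separate principal component analysis from convex optimization by counting iterations rather than weights. Price and Xun (2024) study its memory cost on data streams, and we compare their bounds with ours in Section 2.

Throughout, $1\le p<n$ and $q=n-p$. Primes denote transposition, and $\lambda_i(H)$ is the $i$-th largest eigenvalue of a symmetric matrix $H$. A *training set* is a finite list of examples $z_t=(x_t,y_t)\in\mathbb R^n\times\mathbb R^n$ with frequencies $w_t>0$, of which only the ratios matter. Put
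$$\Sigma_{XX}=\sum_t w_tx_tx_t',\qquad \Sigma_{YX}=\sum_t w_ty_tx_t',\qquad \Sigma=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{YX}'.$$
In the *auto-associative* case only examples with $y_t=x_t$ are allowed, and $\Sigma=\Sigma_{XX}$.

A training set is *generic* if $\Sigma_{XX}$ is invertible and $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$. For $\mathcal I=\{i_1<\dots<i_p\}$, let $P_{\mathcal I}$ be the orthogonal projection onto the span of the corresponding eigenvectors. The full rank critical points of Baldi and Hornik are the maps $P_{\mathcal I}\Sigma_{YX}\Sigma_{XX}^{-1}$.

The task is to find a matrix $W$ of rank at most $p$ that maximizes the explained variance
$$G(W)=\sum_t w_t\left(\|y_t\|^2-\|y_t-Wx_t\|^2\right).$$
The maximum is $G^*=\lambda_1+\dots+\lambda_p$.

A *learning rule with $N$ weights* consists of:

- an open set $\Theta\subset\mathbb R^N$ of weight vectors;
- a correction $v(z,\theta)\in\mathbb R^N$ for each example $z$ and each $\theta\in\Theta$;
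- an $n\times n$ matrix $W(\theta)$ of rank at most $p$, the map that the weights represent.

No regularity is assumed of $v$ or $W$. A *rest point* for a training set is a solution of
$$\sum_t w_t\,v(z_t,\theta)=0. \tag{1}$$
It is *optimal* if $G(W(\theta))=G^*$. The rule is *total* if every generic training set has a rest point.

Back propagation on any differentiable error $\sum_t w_t\ell(z_t,\theta)$ is such a rule, with $v=-\nabla_\theta\ell$. Its rest points are the critical points of the error, and it is total whenever the error attains its minimum. Hebbian rules, which need not be gradients, are included too.

Section 2 states the results and Section 3 discusses their meaning for algorithms. The proofs are in the appendices.

## 2. MAIN RESULTS: THE PRICE OF REMOVING THE SADDLES

Our answer can be summarized as follows.

*A rule with only optimal rest points needs as many weights as it takes to store the covariance matrices up to scale. With $N$ weights, where $np\le N\le n^2/2$, the largest fraction of the optimal variance that an auto-associative rule can guarantee at all its rest points is of order $N/n^2$.*

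The precise statements are four facts.

**Fact 1:** The least number of weights of a total rule whose rest points on generic training sets are all optimal is
$$N=n^2+\frac{n(n+1)}2-1. \tag{2}$$
In the auto-associative case it is
$$N=\frac{n(n+1)}2-1. \tag{2'}$$
Both values are attained by gradient descent on a strictly convex quadratic error.

Neither number depends on $p$: one component costs as much as $n-1$ of them. Consider any differentiable error with fewer weights whose global minima exist and solve the task. If it has no other local minima, then on some training set it has a critical point that is not a local minimum.

The remaining facts concern the auto-associative case. Every index set satisfies $i_a\le q+a$. The next fact gives the cost of improving this bound by $b$ places.

**Fact 2:** Let $1\le a\le p$ and $1\le b\le q$. Consider the total rules for which, on every generic training set, every rest point has $W(\theta)=P_{\mathcal I}$ with $i_a\le q+a-b$. The least number of weights of such a rule is
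$$N=pq+\frac{a(a+1)}2+\frac{b(b+1)}2-1. \tag{3}$$

Thus removing only the worst of the $\binom np$ critical maps takes $pq+1$ weights, while $a=p$, $b=q$ gives back (2′). Now take $a=1$. A total rule with $N$ weights that rests only at maps $P_{\mathcal I}$ must, on some training set, rest at one that misses all the components of index at most $n-p-\sqrt{2N}$.

Facts 1 and 2 are proved with nearly isotropic data, on which a wrong subspace loses little variance. One might therefore hope for a small network whose saddles are all harmless. The next fact, which is the main one, rules this out.

**Fact 3:** Every total rule with $N$ weights has, on some generic training set, a rest point with
$$G(W(\theta))<\frac{e\,(2N+np+2)}{n^2}\,G^*. \tag{4}$$
Conversely, for $1\le k\le n$ there is a strictly convex quadratic error with at most $n(k+1)/2$ weights whose critical point satisfies, on every training set,
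$$G(W(\theta))\ge \frac{G^*}{\lceil n/k\rceil}. \tag{5}$$

When $k$ divides $n$ and $N=n(k+1)/2$, the best possible guarantee therefore lies between
$$\frac{2N-n}{n^2}\qquad\text{and}\qquad\frac{e\,(2N+np+2)}{n^2}.$$
For $p$ much smaller than $n$, guaranteeing even one percent of the optimum takes on the order of $n^2$ weights. The proof says more about a total rule with the $2np$ weights of the original network. On some training set the best map explains more than $6\%$ of the total variance, while the rule rests at a map that explains at most about $p/n$ of it, as a random subspace would.

A last way out would be to let the rule decline difficult data. Call a rule *safe* if all its rest points, on all training sets, are optimal. A safe rule may have no rest point at all on some training sets.

**Fact 4:** Let $R\ge2$ be an integer. Let $N_R$ be the least number of weights of a safe rule that has a rest point whenever $\lambda_p\ge R\lambda_{p+1}$. Then
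$$\max\left\{pq,\ \frac{q^2}{2eR}-\frac q2\right\}\le N_R\le np+\frac n2\left(\left\lceil \frac nR\right\rceil+1\right)+1. \tag{6}$$
The upper bound comes from a smooth error function. In particular, for $p\le n/2$, $N_R$ is within absolute constant factors of $np+n^2/R$.

So a safe rule of the original size needs a spectral ratio of order $n/p$. For comparison, take $p=1$. Price and Xun (2024) prove that mergeable summaries of data with spectral ratio $R$ need on the order of $n^2/R^2$ bits, while the known summaries have size of order $n^2/R$. Their algorithms may be randomized and may fail on data with a smaller ratio, so Fact 4 does not close their gap. It determines the dependence on $R$ in the present model.

**Remark:** Facts 3 and 4 rest on Lemma 2 of Appendix A, which has the following special case.

*If $I/n$ satisfies $M$ linear equations, then so does some positive semidefinite matrix of trace one whose largest eigenvalue exceeds $n/(e(2M+n))$.*

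The rank bound of Barvinok (1995) and Pataki (1998) yields only an eigenvalue of at least $(2M+2)^{-1/2}$. Even for corrections quadratic in $x$, it would give $n^2/R^2$ in (6).

Suppose the equations fix the diagonal and annihilate the entries on the $m$ edges of a graph. Then $n$ times the best eigenvalue is the Lovász number of the graph, which is at least $n^2/(2m+n)$ by Turán's theorem. Up to a constant, Lemma 2 extends this inequality to arbitrary linear equations, which form the real version of the setting of Duan, Severini, and Winter (2013). It extends it further to arbitrary nonlinear moment constraints. Weaver (2018) treats a different matrix analogue of Turán's problem, concerning anticliques.

The bad training sets in Facts 1 and 3 are not isolated. Appendix B shows that they fill an open set of frequencies when $v$ is real analytic in the weights and $W$ is continuous. This covers the usual networks of linear or sigmoid units.

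## 3. CONCLUDING REMARKS ON THE ALGORITHMS

The network of Baldi and Hornik uses $2np$ weights, where a method without saddles needs on the order of $n^2$. Its saddles are the price of this saving. Momentum and invertible preconditioners cannot remove them, since they leave (1) unchanged. Extra layers and nonlinear units can help only as far as the added weights allow.

The lower bounds also hold for the minimizers of convex errors that are not differentiable. At a minimizer one can select a subgradient for each example so that (1) holds. The point then remains a minimizer for all frequencies that satisfy the same equation (Finocchiaro et al., 2021), and this is all that our proofs use. Hence (2) and (2′) are the exact dimensions of convex formulations of the two tasks.

These are worst case statements about the existence of rest points. They are compatible with the fact that gradient descent from a random start avoids strict saddles (Lee, Simchowitz, Jordan, & Recht, 2016). What they exclude is a small rule that succeeds from every start, or whose being at rest certifies a good answer.

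Three points remain open. We do not know whether the factor $e$ in (4) can be removed. The bad training sets in Facts 3 and 4 need not themselves have a large ratio $\lambda_p/\lambda_{p+1}$, and we have not determined the cost when all admissible data do. Finally, our constructions for Facts 2 and 4 control the rest points only. Unlike those for Facts 1 and 3, they are not claimed to converge from every start.

## APPENDIX A: MATHEMATICAL PROOFS

Matrix norms are Frobenius norms unless stated otherwise, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. We use three standard results.

**(a)** If $\Sigma_{XX}$ and $\Sigma_{YX}$ are invertible, the optimal maps are exactly the matrices $P\Sigma_{YX}\Sigma_{XX}^{-1}$, where $P$ projects orthogonally onto the span of $p$ orthonormal eigenvectors of $\Sigma$ belonging to $\lambda_1,\dots,\lambda_p$. This is the Eckart–Young theorem applied to $W\Sigma_{XX}^{1/2}$. In the auto-associative case such a $P$ is optimal even if $\Sigma$ is singular.

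**(b)** Split the coordinates into $m$ groups, and let $\operatorname{blk}H$ be the block diagonal part of $H$. If $H$ is positive semidefinite, then $\lambda_1(\operatorname{blk}H)\le\lambda_1(H)$. By the Cauchy–Schwarz inequality, also $H\preceq m\operatorname{blk}H$.

**(c)** Let $K$ be a compact convex set of $n\times p$ matrices, with support function $h_K(Y)=\max_{Z\in K}\operatorname{tr}Y'Z$. Let $\bar K$ be the convex set with support function $\int h_K(O'Y)\,dO$, where $dO$ is the Haar probability on the orthogonal group. Then $\operatorname{vol}\bar K\ge\operatorname{vol}K$. Indeed, $\bar K$ is a limit of Minkowski convex combinations of the congruent sets $OK$, so the Brunn–Minkowski inequality applies (Schneider, 2014).

Now fix a finite set $F$ of examples, and regard frequencies as vectors $w\in\mathbb R^F$. The matrices $\Sigma_{XX}$ and $\Sigma_{YX}$ are linear in $w$. The training sets on $F$ for which $\theta$ is a rest point are the nonzero nonnegative elements of
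$$L(\theta)=\Big\{w\in\mathbb R^F:\ \sum_{z\in F} w_z\,v(z,\theta)=0\Big\},$$
a subspace of codimension at most $N$. Among positive vectors, genericity is the nonvanishing of a polynomial. This gives:

**(d)** If a subspace of $\mathbb R^F$ contains one generic positive vector, then generic vectors are dense in its positive part.

For Facts 1 and 2 we use the following examples. In the auto-associative case, take the set $F_0$ of patterns $\mathbf e_i$ and $\mathbf e_i\pm \mathbf e_j$ with $i<j$. In the general case, take the pairs $(x,x\pm \mathbf e_k)$ with $x\in F_0$ and $1\le k\le n$.

The *covariance map* is $w\mapsto\Sigma_{XX}$ in the first case and $w\mapsto(\Sigma_{XX},\Sigma_{YX})$ in the second. It is onto a space of dimension $n(n+1)/2$, respectively $n^2+n(n+1)/2$. A suitable constant positive vector $w^0$ gives $\Sigma_{XX}=\Sigma_{YX}=I$.

Given a total rule, choose generic $w^j\to w^0$ and corresponding rest points $\theta_j$. Along a subsequence, the spaces $L(\theta_j)$ have equal dimension and converge to a subspace $L$. Using (d), we obtain:

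**(e)** $L$ contains $w^0$, and its image $\mathcal L$ under the covariance map has codimension at most $N$. Every positive vector in $L$ is a limit of generic positive vectors $\tilde w^j\in L(\theta_j)$.

**Proof of Fact 1:** Suppose that all rest points on generic training sets are optimal. By (a), along a further subsequence $W(\theta_j)$ converges to an orthogonal projection $P$ of rank $p$. By (e) and continuity, $P$ is an optimal map for every positive vector in $L$.

Let $(H,H+\Delta)\in\mathcal L$. For all small $\tau$, the map $P$ is then optimal for the covariances
$$\Sigma_{XX}=S_\tau=I+\tau H,\qquad \Sigma_{YX}=S_\tau+\tau\Delta,$$
for which
$$\Sigma=I+\tau(H+\Delta+\Delta')+\tau^2\Delta S_\tau^{-1}\Delta'.$$
By (a), $P=\tilde P(I+\tau\Delta S_\tau^{-1})$ for a leading spectral projection $\tilde P$ of $\Sigma$. Comparing ranges gives $\tilde P=P$, and hence $P\Delta=0$.

Let $u$ and $r$ be unit vectors in the range and the kernel of $P$. Since $u'\Sigma u\ge r'\Sigma r$ and $\Delta'u=0$,
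$$\tau\,u'Hu\ \ge\ \tau\, r'(H+\Delta+\Delta')r+\tau^2\,r'\Delta S_\tau^{-1}\Delta' r. \tag{7}$$
Adding (7) for $\tau$ and $-\tau$ gives $\Delta'r=0$. Hence $\Delta=0$.

Now (7) gives $u'Hu=r'Hr$ for all such $u$ and $r$. Also $H$ commutes with $P$, because $\Sigma=I+\tau H$ does. So $H$ is a multiple of $I$, and $\mathcal L$ is a line. By (e), $N$ is at least (2). In the auto-associative case the same argument, with $\Delta=0$ from the start, gives (2′).

For the converse, take as weights a symmetric matrix $S$ of trace one and an $n\times n$ matrix $C$. Put
$$\ell=\|x\|^2\left(\|S\|^2+\|C\|^2\right)-2x'Sx-2y'Cx.$$
On a generic training set the total error is strictly convex, with critical point $(S,C)=(\Sigma_{XX},\Sigma_{YX})/\operatorname{tr}\Sigma_{XX}$. Define $W(S,C)$ by the formula in (a) where it applies, and as $0$ elsewhere. The formula is unaffected by a common positive factor, so the critical point is optimal. In the auto-associative case, omit $C$. ∎

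Fact 2 needs a dimension count. Let $V_1,V_2$ be Euclidean spaces, and let $\mathcal S$ be a linear space of pairs $(Z_1,Z_2)$ of symmetric operators on them. Say that $\mathcal S$ has *property $(a,b)$* if the following holds. For any $a-1$ vectors of $V_1$ and any $b-1$ vectors of $V_2$, some pair in $\mathcal S$ has $Z_1\ne0$ annihilating the former and $Z_2\neq0$ annihilating the latter.

**Lemma 1:** Property $(a,b)$ implies $\dim\mathcal S\ge a(a+1)/2+b(b+1)/2-1$.

*Proof.* We use induction on $a+b$. The case $a=b=1$ is clear, so by symmetry let $a\ge2$.

The property lets us choose successively, for $j=1,\dots,a$, a pair $Z^j\in\mathcal S$ and a vector $u_j\in V_1$ with
$$Z_1^ju_i=0\quad(i<j),\qquad Z_1^ju_j\ne0.$$
Choose $u\in V_1$ with $u'Z_1^ju_j\ne0$ for every $j$. As the $Z_1^j$ are symmetric, the matrix $(u_i'Z_1^ju)_{ij}$ is triangular with nonzero diagonal. So the $a$ vectors $Z_1^ju$ are independent.

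The subspace $\{Z\in\mathcal S:Z_1u=0\}$ therefore has dimension at most $\dim\mathcal S-a$. It has property $(a-1,b)$, and the induction hypothesis finishes the proof. ∎

**Proof of Fact 2:** Suppose a symmetric matrix $H$ commutes with an orthogonal projection of rank $p$. Write $H_1,H_2$ for its restrictions to the range and the kernel. For $H=\Sigma$ generic and the projection $P_{\mathcal I}$, the condition $i_a\le q+a-b$ says that at most $q-b$ eigenvalues of $H_2$ exceed $\lambda_a(H_1)$. Equivalently,
$$\lambda_a(H_1)\ge\lambda_{q-b+1}(H_2). \tag{8}$$

Take a rule as in the statement. Along a subsequence, the projections $W(\theta_j)$ converge to a projection $P$ with range $V_1$ and kernel $V_2$. By (e) and continuity, the covariance of every positive vector in $L$ commutes with $P$ and satisfies (8). Both properties survive positive scaling and the addition of multiples of $I$. Hence they hold for every $H\in\mathcal L$.

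The symmetric matrices commuting with $P$ have codimension $pq$. Therefore the space
$$\mathcal S=\{(Z_1,Z_2):\ \operatorname{tr}Z_1H_1=\operatorname{tr}Z_2H_2\ \text{ for all }H\in\mathcal L\}$$
has dimension at most $N-pq$. By Lemma 1, it suffices to check that $\mathcal S$ has property $(a,b)$.

Let $T_1\subset V_1$ and $T_2\subset V_2$ be the orthogonal complements of the given vectors. Their dimensions are at least $p-a+1$ and $q-b+1$. No $H\in\mathcal L$ is negative definite on $T_1$ and positive definite on $T_2$, for then $\lambda_a(H_1)<0<\lambda_{q-b+1}(H_2)$, contrary to (8).

Thus the linear space of pairs of forms $(-H_1|_{T_1},H_2|_{T_2})$ misses the open cone of positive definite pairs. By separation, it is orthogonal to a nonzero positive semidefinite pair $(Z_1,Z_2)$. Extended by zero, this pair lies in $\mathcal S$ and annihilates the given vectors. Taking $H=I$ gives $\operatorname{tr}Z_1=\operatorname{tr}Z_2$, so neither member vanishes. This proves the lower bound.

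For the converse, cover the $p$-dimensional subspaces of $\mathbb R^n$ by the $\binom np$ charts in which a subspace is the graph of a $q\times p$ matrix $X$. In each chart, the Gram–Schmidt process gives matrices $U_1(X)$ and $U_2(X)$ whose columns are orthonormal bases of the subspace and of its complement.

The weights are $X$ and two symmetric matrices $Y_1,Y_2$ of sizes $a$ and $b$, subject to
$$\operatorname{tr}Y_1+\operatorname{tr}Y_2=0,\qquad \lambda_a(Y_1)>\lambda_1(Y_2).$$
Each chart gives an open set of dimension (3). Let $\Theta$ be a union of disjoint diffeomorphic copies of these sets.

Let $\xi$ consist of the first $a$ entries of $U_1'x$, and $\zeta$ of the first $b$ entries of $U_2'x$. With $\gamma=(\|\xi\|^2+\|\zeta\|^2)/(a+b)$, put
$$v=\left(U_2'xx'U_1,\ \ \xi\xi'-\gamma I-Y_1,\ \ \zeta\zeta'-\gamma I-Y_2\right),\qquad W=U_1U_1'.$$
At a rest point, $\Sigma$ commutes with $W$. Moreover $Y_1+\bar\gamma I$ and $Y_2+\bar\gamma I$ are principal submatrices of $\Sigma_1$ and $\Sigma_2$, where $\bar\gamma$ is the mean of $\gamma$. Interlacing gives
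$$\lambda_a(\Sigma_1)\ge\lambda_a(Y_1)+\bar\gamma>\lambda_1(Y_2)+\bar\gamma\ge\lambda_{q-b+1}(\Sigma_2),$$
which implies (8). Finally, the principal subspace of a generic training set yields a rest point in $\Theta$, because there $\lambda_a(Y_1)+\bar\gamma\ge\lambda_p>\lambda_{p+1}\ge\lambda_1(Y_2)+\bar\gamma$. So the rule is total. ∎

For a measure $\nu$ on a finite set of patterns, write $\nu(f)=\sum_x\nu_xf(x)$ and $\Sigma(\nu)=\sum_x\nu_xxx'$.

**Lemma 2:** Let $1\le p\le n$ and $M\ge1$. There are a number
$$\epsilon>\frac{np}{e\,(2M+np)},$$
a finite set $F$ of unit vectors in $\mathbb R^n$, and a positive probability $\mu$ on $F$ with $\Sigma(\mu)=I/n$, with the following property. For any $M$ real functions on $F$, some probability $\nu$ on $F$ gives each of them the same mean as $\mu$ does, and satisfies
$$\lambda_1(\Sigma(\nu))+\dots+\lambda_p(\Sigma(\nu))>\epsilon.$$

The proof estimates one volume in two ways. The shrunken copy in Step 2 is the device that Blum and Kalai (1999) use for universal portfolios. Step 3 adapts the classical proof of Urysohn's inequality.

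*Proof.* Put $\beta=np/(2M+np)$. Then
$$(1-\beta)^{-2M/(np)}=\left(1+\frac{np}{2M}\right)^{2M/(np)}<e.$$
Choose $c$ strictly between these two numbers, and put $\epsilon=\beta/c$. Since $c^{-np/2}<(1-\beta)^M$, we can fix $\delta>0$ with
$$(c^{-1/2}+\delta)^{np}<(1-\beta)^M. \tag{9}$$

For a unit vector $x$, obtain $\pi(x)$ by rounding each coordinate toward zero on a fixed grid and normalizing. Take the grid so fine that $\|\pi(x)-x\|\le\delta$ for all $x$. Let $\mu$ be the image under $\pi$ of the uniform probability on the sphere, and let $F$ be its support. The map $\pi$ commutes with permutations and sign changes of the coordinates, so $\Sigma(\mu)=I/n$.

Suppose the conclusion fails for some $M$ functions. Let $\mathcal F$ be the space spanned by them and the constants, and put
$$Q=\{g\in\mathcal F:\ g\ge0,\ \mu(g)=1\}.$$
This is a nonempty compact convex set of dimension at most $M$. Let $\mathcal B$ be the set of $n\times p$ matrices of operator norm at most one. For $Z\in\mathcal B$ put $f_Z(x)=\|Z'x\|^2$.

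*Step 1: each $f_Z$ has a majorant of small mean.* Let $\nu\ge0$ agree with $\mu$ on $\mathcal F$. Then $\nu(f_Z)=\operatorname{tr}Z'\Sigma(\nu)Z$ is at most the sum of the $p$ largest eigenvalues of $\Sigma(\nu)$, and hence at most $\epsilon$. Linear programming duality gives
$$\min\{\mu(h):h\in\mathcal F,\ h\ge f_Z\}=\max\{\nu(f_Z):\nu\ge0,\ \nu=\mu\text{ on }\mathcal F\}\le\epsilon.$$
Add a nonnegative constant to a minimizer so that its mean is $\epsilon$, and divide by $\epsilon$. This produces $g_Z\in Q$ with $f_Z\le\epsilon g_Z$.

*Step 2: one majorant serves for many $Z$.* For $g\in Q$, define the compact convex set
$$K_g=\{Z\in\mathcal B:\ f_Z\le g/c\ \text{ on }F\}.$$
Fix $Z\in\mathcal B$. Every $g$ in the set $\beta g_Z+(1-\beta)Q\subset Q$ satisfies $g\ge\beta g_Z\ge cf_Z$, so that $Z\in K_g$. This set occupies a fraction $(1-\beta)^{\dim Q}\ge(1-\beta)^M$ of $Q$, with volume measured in the affine hull of $Q$.

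The set of pairs $(g,Z)$ with $Z\in K_g$ is closed. By Fubini's theorem, some $g\in Q$ therefore has
$$\operatorname{vol}K_g\ge(1-\beta)^M\operatorname{vol}\mathcal B. \tag{10}$$

*Step 3: no majorant serves for so many.* Let $K=K_g$, and let $y\in\mathbb R^p$ be a unit vector. For almost every unit vector $x\in\mathbb R^n$ we have $\pi(x)\in F$, and then
$$h_K(xy')\le\max_{Z\in K}\|Z'x\|\le\max_{Z\in K}\|Z'\pi(x)\|+\delta\le\sqrt{g(\pi(x))/c}+\delta.$$
Average over rotations of $x$, and use $\mu(\sqrt g)\le\sqrt{\mu(g)}=1$. For the set $\bar K$ of (c), this gives
$$h_{\bar K}(xy')\le c^{-1/2}+\delta\qquad\text{for all unit vectors }x,y.$$
So every matrix in $\bar K$ has operator norm at most $c^{-1/2}+\delta$. By (c),
$$\operatorname{vol}K\le\operatorname{vol}\bar K\le(c^{-1/2}+\delta)^{np}\operatorname{vol}\mathcal B.$$
This contradicts (9) and (10). ∎

**Proof of Fact 3:** Take $\epsilon,F,\mu$ from Lemma 2 with $M=N+1$, and let $\rho$ be the coefficient of $G^*$ in (4). Then $p/n<\rho\epsilon$. Choose a positive vector $w$ on $F\cup F_0$ such that $\mu+w$ is generic, and so small that
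$$p/n+\operatorname{tr}\Sigma(w)<\rho\epsilon.$$
Let $\theta$ be a rest point for $\mu+w$, and put $W=W(\theta)$. On this training set,
$$G(W)\le G^*\le p/n+\operatorname{tr}\Sigma(w)<\rho\epsilon.$$

Apply Lemma 2 to the $N$ coordinates of $v(\cdot,\theta)$ and to the function $\|x\|^2-\|x-Wx\|^2$. For the resulting $\nu$, the training set $\nu+w$ still has the rest point $\theta$ and the same value of $G(W)$. But now $G^*>\epsilon$, so (4) holds. The inequality is strict, so by (d) it also holds at a nearby generic vector of $L(\theta)$.

For the converse, split the coordinates into $m=\lceil n/k\rceil$ groups of size at most $k$. Take as weights a symmetric block diagonal matrix $D$, which has at most $n(k+1)/2$ free entries. Put
$$\ell=\|\operatorname{blk}(xx')-D\|^2.$$
Let $W(D)$ project onto $p$ leading orthonormal eigenvectors of $D$, each chosen inside a single block.

With frequencies summing to one, the critical point is $D=\operatorname{blk}\Sigma$. A vector $u$ inside one block has $u'\Sigma u=u'Du$. Hence $G(W)=\sum_{i\le p}\lambda_i(D)$, which is at least $G^*/m$ by (b). ∎

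**Proof of Fact 4:** Consider a rule as in the statement. First take positive frequencies on $F_0$, equal except for large values on $\mathbf e_1,\dots,\mathbf e_p$, so that $\lambda_p\ge R\lambda_{p+1}$. There is a rest point $\theta$, and $W(\theta)$ is an orthogonal projection of rank $p$. By safety and (a), it commutes with $\Sigma(w)$ for every positive $w\in L(\theta)$, and so for every $w\in L(\theta)$. The covariance map is onto, so $N\ge pq$.

Next apply Lemma 2 in the span of $\mathbf e_{p+1},\dots,\mathbf e_n$, with $q$, $1$ and $N$ in place of $n$, $p$ and $M$. Add to $\mu$ the patterns $\mathbf e_1,\dots,\mathbf e_p$, each with frequency $R/q$. This training set has $\lambda_p=R\lambda_{p+1}$. So it has a rest point $\theta$, and $W(\theta)$ projects onto the first $p$ coordinates.

Replace $\mu$ by the measure $\nu$ that the lemma gives for the coordinates of $v(\cdot,\theta)$. Then $\theta$ is still a rest point, and hence still optimal. This forces
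$$\frac Rq\ \ge\ \lambda_1(\Sigma(\nu))\ >\ \frac{q}{e\,(2N+q)},$$
which is the second lower bound.

For the upper bound, use at most $R$ groups of coordinates of size at most $\lceil n/R\rceil$. The weights are an $n\times p$ matrix $A$, a symmetric block diagonal matrix $D$, and a scalar $s$. Every closed set is the zero set of a smooth nonnegative function. Let $\phi(A,D)$ be such a function for the set defined by
$$R\,\lambda_1\big(D-\operatorname{blk}(AA')\big)\le\lambda_p(AA'). \tag{11}$$
Let $W=P_A$ be the orthogonal projection onto the range of $A$, and put
$$\ell=\|xx'-AA'\|^2+\|\operatorname{blk}(xx')-D\|^2+e^s\phi(A,D).$$

Normalize the frequencies to sum to one. The derivative in $s$ vanishes only where $\phi=0$, and there $\nabla\phi=0$. So the critical points are given by (11) together with
$$(\Sigma-AA')A=0,\qquad D=\operatorname{blk}\Sigma.$$
At such a point $\Sigma P_A=AA'$. Hence $\Sigma$ commutes with $P_A$, and $\Sigma-AA'=\Sigma(I-P_A)$ is positive semidefinite. By (b) and (11),
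$$\lambda_1(\Sigma-AA')\le\lambda_p(AA').$$
If $A$ has rank $p$, this says that $P_A$ is a leading spectral projection. If $A$ has smaller rank, it says that $\Sigma=AA'$, so $P_A$ makes no error. The rule is therefore safe.

Finally, suppose $\lambda_p\ge R\lambda_{p+1}$. Take $D=\operatorname{blk}\Sigma$ and $A=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_p}u_p]$, where the $u_i$ are leading orthonormal eigenvectors of $\Sigma$. By (b), the left side of (11) is at most $R\lambda_{p+1}\le\lambda_p$. So this is a critical point, for any $s$. ∎

## APPENDIX B: THE ANALYTIC CASE

Assume that the rule is total, that $v(z,\cdot)$ is real analytic for each $z$, and that $W$ is continuous. We show that the training sets with a rest point satisfying (4) contain a nonempty open set of frequencies on a fixed finite set of examples. The same holds for the training sets with a non-optimal rest point, when $N$ is below the threshold of Fact 1. An open set contains rational vectors, so ordinary unweighted lists of patterns, with repetitions, are among them.

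Fix $F$. Call $\theta$ *persistent* if a dense set of vectors $w\in L(\theta)$ has the following property: for every neighborhood $\Omega$ of $\theta$, the union of the spaces $L(\tilde\theta)$ with $\tilde\theta\in\Omega$ is a neighborhood of $w$ in $\mathbb R^F$.

**Lemma 3:** The union of the spaces $L(\theta)$ over all non-persistent $\theta$ has Lebesgue measure zero.

*Proof.* The sets on which $\dim L(\theta)$ is constant are semianalytic. Each is therefore a countable union of analytic submanifolds (Bierstone & Milman, 1988). Refining further, we cover $\Theta$ by countably many submanifolds $\Gamma$, on each of which $L(\theta)$ has a basis matrix $B(\theta)$ depending analytically on $\theta$.

Consider the map $\Phi(\theta,y)=B(\theta)y$, with $\theta\in\Gamma$. For fixed $\theta$, the minors of its Jacobian are polynomials in $y$. So if $\Phi$ is a submersion at $(\theta,y)$ for one $y$, it is a submersion for a dense set of $y$. Submersions are open, so $\theta$ is then persistent. Thus for non-persistent $\theta$, all of $L(\theta)$ consists of critical values of $\Phi$. Sard's theorem completes the proof. ∎

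In the proofs of Facts 1 and 3, the starting vectors $w^j$ and $\mu+w$ range over open sets. We may choose them outside the null set of Lemma 3, so that their rest points are persistent. Those proofs then yield a persistent $\theta$ and a generic positive vector in $L(\theta)$ for which $W(\theta)$ is non-optimal, respectively satisfies (4). Both conditions are strict inequalities, continuous in the frequencies and in $\theta$. By persistence, they hold at some rest point for every training set in a nonempty open set. ∎
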